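# Alternating SGD Turns Its First Player into Newton's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

When two parts of a network take turns descending a common loss, discretization drift rewards the second player for increasing the gradient norm of the first. We ask where this pressure ends. For square loss with label noise, and a first player that controls the output layer, it ends at Newton's method: the second player reshapes the features until one gradient step of the first player fits the current batch exactly. The second player then converges exponentially fast, although both learning rates are constant and the noise never decays. We prove this locally for every batch size, and with full batches from almost every stable initialization for a class of nonlinear networks of any depth. For two-layer linear networks with orthonormal inputs it holds at any fixed ratio of small learning rates. There the limiting curvature is exactly the inverse learning rate, so smaller steps lead to sharper solutions and do not lower the noise floor.

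## 1. Introduction

Rosca et al. (2021) view a network split into blocks $\phi$ and $\theta$ as a common-payoff game. They show that if $\phi$ moves first with learning rate $\eta$, and $\theta$ follows with learning rate $\gamma$, then the second player has the modified loss

$$E+\frac{\gamma-2\eta}{4}|\nabla_\phi E|^2+\frac{\gamma}{4}|\nabla_\theta E|^2. \tag{1}$$

The middle term, which they call an interaction term, is negative when $\gamma<2\eta$. They relate it to the larger gradients and less stable training that they observe with alternating updates.

Equation (1) describes one small step, and leaves a long-term question open: *if the second player keeps raising the first player's gradient norm, where does it stop?* With noisy labels the gradients do not vanish at a minimizer, so the pressure persists. One might expect it to continue until the first player's curvature reaches the stability limit $2/\eta$. We show that it stops at $1/\eta$, in every direction seen by the batch. At that curvature a gradient step is a Newton step.

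**Contributions:** Our main results, Theorems 5.1 and 5.2, prove that the discrete stochastic iterates converge to such points. Specifically, we:

- Find the second player's modified loss to all orders in $\eta$ (Section 3).
- Show that Newton points attract the iterates at constant learning rates, for every batch size (Section 4).
- Prove global convergence for nonlinear networks when the second player is slow (Section 5.1).
- Remove the separation of learning rates for two-layer linear networks, following the curvature from order one up to $1/\eta$ (Section 5.2).

## 2. Background

**Label noise:** Redrawing noise on the labels at each step is a standard model for the long-term effect of stochastic gradients. With simultaneous updates and isotropic noise it favors flat minima (Blanc et al., 2020; Li et al., 2022). At finite learning rate, Damian et al. (2021) identify the regularizer as a multiple of $-\operatorname{tr}\log(I-\frac\eta2\nabla^2E)$, which increases with every eigenvalue of the Hessian.

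**The game:** There are $N$ training points with labels $y\in\mathbb R^N$. The second player controls a feature matrix $Z(\theta)\in\mathbb R^{N\times d}$, of class $C^3$ in $\theta$. The first player controls $\phi\in\mathbb R^d$, and the predictions are $Z(\theta)\phi$. The nonzero eigenvalues of $K=ZZ^\top$ are the first player's full-batch curvatures.

The data are partitioned into batches. Each epoch visits every batch once, in any order chosen independently of the noise. At step $t$, with batch $B_t$, the common loss is

$$E_t(\phi,\theta)=\tfrac12\big|(Z(\theta)\phi-y-\xi_t)_{B_t}\big|^2 .$$

The $\xi_t$ are i.i.d., with mean zero, covariance $\sigma^2I$ for some $\sigma>0$, and $|\xi_t|\le b$. The *alternating updates* are

$$\phi_{t+1}=\phi_t-\eta\nabla_\phi E_t(\phi_t,\theta_t),\qquad \theta_{t+1}=\theta_t-\gamma\nabla_\theta E_t(\phi_{t+1},\theta_t). \tag{2}$$

Both players see the same noisy batch. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $Z_B$ for the rows of $Z$ in $B$.

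## 3. The drift at a finite learning rate

In this section there is a single batch. The first player may split its move into $m$ steps of size $\eta/m$ on the same loss $E_t$. Define $\psi_m$ on $[0,2m)$ by

$$\psi_m(0)=0,\qquad \psi_m'(s)=-\frac{c\,(1-c)}{s\,(1+c)},\qquad c=(1-s/m)^m .$$

In particular, $\psi_1(s)=-s-\log(1-s/2)$.

**Theorem 3.1.** *Let $\Omega$ be an open set on which $Z$ has constant rank and $\eta\|K\|<2m$. Let $\bar\theta:[0,S]\to\Omega$ follow the gradient flow of the modified loss*

$$\tilde L(\theta)=\min_\phi\tfrac12|Z\phi-y|^2+\frac{\sigma^2}{2}\operatorname{tr}\psi_m(\eta K). \tag{3}$$

*As $(\gamma,\theta_0)\to(0,\bar\theta(0))$, we have $\max_{t\le S/\gamma}|\theta_t-\bar\theta(\gamma t)|\to0$ in probability, uniformly over bounded $\phi_0$.*

*For $m=1$, if the updates are simultaneous, or if the second player draws its own noise, the same holds with $-\log(1-s/2)$ in place of $\psi_1(s)$.*

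*Remark:* At a least-squares solution, $\mathbb E|\nabla_\phi E_t|^2=\sigma^2\operatorname{tr}K$. So the term $-s$ in $\psi_1$ is the interaction term of (1) as $\gamma\to0$. The logarithm is the function found by Damian et al. (2021). Their sum is strictly convex, with its minimum at $s=1$.

*Remark:* For odd $m$, the unique minimum of $\psi_m$ is at $s=m$, where each inner step is a Newton step. For even $m$, this point is a stationary inflection and $\psi_m$ decreases on all of $[0,2m)$.

*Remark:* Rosca et al. move the input side first. In a two-layer linear network with input matrix $X$, that order also fits our setting, with $K=|\theta|^2XX^\top$. For $m=1$ and $X\ne0$, the minimizers of (3) over $\theta\neq0$ satisfy $1\le\eta\|K\|<2$.

## 4. The stability of Newton points

From now on $m=1$. A limit over finite horizons does not determine the fate of the iterates, since SGD with a constant learning rate usually keeps fluctuating. Here the second player's fluctuations die out.

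Let $\Phi_B=I-\eta Z_BZ_B^\top$ and $|\Phi|^2=\sum_B|\Phi_B|^2$. The first player's step multiplies the residual on its batch by $\Phi_B$.

**Definition 4.1.** A *Newton point* is a $\theta$ with $\Phi_B(\theta)=0$ for every batch. It is *regular* if $K\succ0$ there and $\big|\nabla|\Phi|^2\big|\ge c|\Phi|$ nearby, for some $c>0$. A run of (2) *locks* if $\phi_t$ stays bounded and $\theta_t$ converges exponentially fast to a Newton point.

At a Newton point $\eta Z_B^\top$ is the pseudoinverse of $Z_B$, so the first player takes the minimum-norm Newton step on its batch. With one batch, the feature vectors of the training points are orthogonal, with common length $\eta^{-1/2}$. With batches of size one, they have that length and the first player runs the Kaczmarz method.

A Newton point is regular whenever $K\succ0$ and the differential $DZ$ is onto, because $D\Phi$ is then onto the tuples of symmetric matrices.

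**Theorem 4.1.** *Take any partition into batches, a regular Newton point $\theta^*$, and $M>0$. There are $C,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $|\phi_0|\le M$, the run locks with probability at least $1-C|\theta_0-\theta^*|$.*

*Remark:* On a locked run, $(Z(\theta_{t+1})\phi_{t+1}-y-\xi_t)_{B_t}\to0$, so the network reproduces the latest noisy labels. With one batch, the law of large numbers shows that the time average of the clean loss $\frac12|Z\phi-y|^2$ tends to $N\sigma^2/2$, whatever the learning rates.

## 5. Analysis of neural networks

In this section there is a single batch, so locking implies $K_t\to I/\eta$.

### 5.1 Nonlinear networks

**Theorem 5.1.** *Let $d>N$. Suppose that for some $c>0$ the adjoint of $DZ$ satisfies $|DZ(\theta)^*A|\ge c|A|$ for all $A\in\mathbb R^{N\times d}$ and all $\theta$ with $\eta\|K(\theta)\|<2$. Then for almost every $\theta_0$ with $\eta\|K(\theta_0)\|<2$, and every $\phi_0$, the probability that the run locks tends to one as $\gamma\to0$.*

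The hypothesis holds for

$$Z=a\big(XW+G(\vartheta)\big),\qquad\theta=(W,\vartheta),$$

when the inputs (the rows of $X$) are linearly independent and the smooth entrywise activation $a$ has $\inf a'>0$. Indeed, the $W$-component of $DZ^*A$ is $X^\top(a'\odot A)$. Here $G$ is any smooth network, of any depth. Taking $G=0$ gives one hidden layer, for instance with a smooth leaky ReLU.

### 5.2 Linear networks with comparable learning rates

Theorem 5.1 assumes that the second player is much slower than the first. In a linear network, the drift creates this separation itself.

**Theorem 5.2.** *Let $Z=XW$ with $XX^\top=I$ and $\theta=W$. Fix an initialization at which $\phi_0$ and the rows of $Z_0$ are linearly independent. Fix $\alpha,\lambda>0$, and set $\eta=\alpha h$ and $\gamma=\lambda h$. As $h\to0$, with probability tending to one, the run locks and*

$$\lim_{t\to\infty}K_t=\frac{1}{\alpha h}\,I .$$

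*Remark:* When $d>N$, almost every initialization qualifies. The limit does not depend on the initialization, the labels, the noise level or $\lambda$. In particular, it is the same when $\lambda>2\alpha$, where the interaction term in (1) is positive.

### 5.3 Sketch of the proofs

Complete proofs are in the Supplementary Material.

**Step 1:** With $\theta$ frozen, the first player is a linear autoregression. Its new position is correlated with the noise that the second player is about to see. Averaging with this correlation gives (3).

**Step 2:** The second player's gradient carries a factor $\Phi_B$. Near a Newton point, its mean step and its noise are both of size $\gamma|\Phi|$. The mean decreases $|\Phi|^2$ at relative rate $\gamma$, while the noise contributes only at relative rate $\gamma^2$.

**Step 3:** Under the hypothesis of Theorem 5.1, all other critical points of the regularizer are strict saddles. Almost every trajectory therefore enters the region covered by Step 2.

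**Step 4:** For linear networks, an exact identity shows that the imbalance between the layers grows exponentially. After $O(h^{-2}\log(1/h))$ steps, rescaling turns the learning rates into $1$ and $\alpha\lambda h^2$, and Steps 1 and 2 apply.

## 6. Related work

**Discretization drift:** Equation (1) extends the implicit gradient regularization of Barrett and Dherin (2021). Rosca and Deisenroth (2023) treat several stochastic steps and general games. These are expansions for small learning rates. Our limit lies at $\eta\|K\|=1$, outside their range.

**Noise and sharpness:** The closest result to Theorem 3.1 is that of Damian et al. (2021). Hofmann (2026) gives a finite-step version of their flattening effect in a two-factor model. Simultaneous SGD can also select sharper minima when the noise is anisotropic (Ziyin et al., 2024; Xu et al., 2026). In the model of Xu et al., the noise covariance sets the sharpness, and isotropic noise gives the flattest solution. Our noise is isotropic, and the learning rate sets the limit. The limit also differs from the edge of stability (Cohen et al., 2021), where the top curvature hovers near $2/\eta$. We know of no earlier result in which plain SGD converges to an exact Newton preconditioner.

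**Reusing a batch:** Sharpness-aware minimization evaluates a gradient after an ascent step on the same batch, and reduces sharpness (Wen et al., 2023). The second player in (2) evaluates its gradient after a descent step, as in first-order meta-learning (Nichol et al., 2018). Arnold et al. (2021) discuss how meta-learned layers can precondition other layers.

**Techniques:** Averaging over a fast variable is classical (Borkar, 1997), and Marion and Berthier (2023) use a fast output layer to prove convergence of network training. The imbalance matrix in Step 4 is a known invariant of gradient flow (Du et al., 2018). We also use a Gram determinant that alternating steps preserve. Yi and You (2026) study this quantity and compute how simultaneous steps change it.

## 7. Discussion

In the settings above, the second player stops changing the first player's curvature once the first player leaves it no residual to act on. The result is perfect conditioning, together with a complete fit of the current noise. By Theorem 3.1, giving the second player its own noise restores the usual flattening regularizer.

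Our results require square loss, redrawn isotropic noise, and a model that is linear in the first player. They therefore do not cover the MNIST experiment of Rosca et al. as it was run. The global results use full batches, and we have not tracked how the constants depend on dimension. Global convergence with mini-batches, and Theorem 5.2 for correlated inputs, remain open.

# Supplementary material

## A. Freezing the second player

**Notation:** Let $Z^+$ be the pseudoinverse, and put

$$H=Z^\top Z,\qquad \Pi=Z^+Z,\qquad \phi^*=Z^+y,\qquad e=Z\phi^*-y.$$

These are $C^3$ where $Z$ has constant rank, and $Z^\top e=0$. Decompose $\phi=\phi^*+u+w$ with $w=(I-\Pi)\phi$, so that $u$ lies in the row space of $Z$. The symbol $\partial$ denotes differentiation in a fixed unit direction of $\theta$. Constants $C,c>0$ may change from line to line.

We work on a compact set $\mathcal C$ in one of two settings. In both, the first player's move leaves $w$ unchanged.

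**(F)** There is one batch and $\mathcal C\subset\Omega$. Each inner step multiplies $u-Z^+\xi$ by $I-\eta H/m$, so the move is

$$u'=Ju+(I-J)Z^+\xi,\qquad J=(I-\eta H/m)^m. \tag{A.1}$$

**(N)** Here $m=1$ and $\mathcal C$ is a small closed ball around a regular Newton point $\theta^*$. Then $e=0$, and the move is

$$u'=J_Bu+\eta Z_B^\top\xi_B,\qquad J_B=I-\eta Z_B^\top Z_B. \tag{A.2}$$

In both settings, at fixed $\theta\in\mathcal C$, the product of the matrices $J$ over an epoch has norm at most some $\kappa_0<1$ on the row space. In (F) this follows from $\eta\|K\|<2m$, constant rank and compactness.

In (N), $J_B(\theta^*)$ is the orthogonal projection onto $\ker Z_B$. A vector whose norm survives an epoch therefore lies in $\ker Z$. There are finitely many batch orders, so the bound is uniform over them, and it extends to a ball by continuity.

Let $\omega_t=1$. For the updates (2) with $m=1$, we may instead take $\omega_t=|\Phi(\theta_t)|$.

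**Lemma A.1.** *Given $\mathcal C$ and a bound on $|\phi_0|$, there are $M_1,C_1$ with the following property. For every $M_2$ and all sufficiently small $\gamma$, if $\theta_j\in\mathcal C$ and $|w_j|\le M_2$ for all $j\le t$, then $|u_{t+1}|\le M_1$ and*

$$|\theta_{t+1}-\theta_t|\le C_1\gamma\omega_t(1+|w_t|),\qquad 1+|w_{t+1}|\le(1+|w_t|)(1+C_1\gamma\omega_t). \tag{A.3}$$

**Proof:** Consider any recursion of the form (A.1) or (A.2), with linear parts $J\Pi$, an additional error of norm at most one per step, and epoch products of norm at most $(1+\kappa_0)/2$. Its solutions obey a bound $M_1$ independent of $M_2$. We show by induction that $u_t$ follows such a recursion.

If $|u_t|\le M_1$, the residual seen by the second player is bounded independently of $w_t$. For (2) with $m=1$, it is $\Phi_{B_t}$ times a bounded vector. This gives the first inequality.

The step in $\theta$ is thus $O(\gamma(1+M_2))$. Through $\Pi$ and $\phi^*$, it changes $u$ by $O(\gamma(1+M_2)^2)$. For small $\gamma$ this is at most one, and the epoch products satisfy the required bound. Hence $|u_{t+1}|\le M_1$.

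Finally, $\phi_{t+1}=w_t+v$, where $v$ lies in the row space at $\theta_t$ and is bounded independently of $M_2$. Therefore

$$|w_{t+1}|\le|w_t|+\|\Pi(\theta_{t+1})-\Pi(\theta_t)\|\,|v|,$$

which gives the second inequality after enlarging $C_1$. $\square$

Now fix a block length $\ell$ that is a whole number of epochs. Starting at time $t$, run the first player with the same noise but with $\theta$ frozen at $\theta_t$. Let $g_0,\dots,g_{\ell-1}$ be the second player's gradients along this frozen chain.

Under the conditions of the lemma, the true $\theta$ moves by $O_\ell(\gamma\omega_t)$ during the block. For $\omega=|\Phi|$ this uses $\omega_{t+1}\le(1+C\gamma)\omega_t$, which follows from (A.3). The updates are Lipschitz on bounded sets, so

$$\theta_{t+\ell}-\theta_t=-\gamma\sum_{j<\ell}g_j+O_\ell(\gamma^2\omega_t). \tag{A.4}$$

## B. Proof of Theorem 3.1

**Step 1: The stationary mean gradient.** The stationary solution of (A.1) satisfies

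$$\mathbb Eu'=0,\qquad \mathbb Eu'u'^\top=\sigma^2(I-J)(I+J)^{-1}H^+,\qquad \mathbb Eu'\xi^\top=\sigma^2(I-J)H^+Z^\top .$$

The second player's gradient, in the chosen direction, is

$$\big\langle e+Zu'-\xi,\ \partial Z\,(\phi^*+u'+w)\big\rangle .$$

Since $Z^\top e=0$, we have $\langle e,\partial Z\,\phi^*\rangle=\partial\frac12|e|^2$. Differentiating $Z(I-\Pi)=0$ shows that $\partial Z\,w$ lies in the range of $Z$, so $\langle e,\partial Z\,w\rangle=0$. The remaining terms have mean

$$\sigma^2\operatorname{tr}\Big[Z^\top\partial Z\,(I-J)\big((I+J)^{-1}-I\big)H^+\Big]=-\frac{\sigma^2}{2}\operatorname{tr}\big[\partial H\,H^+J(I-J)(I+J)^{-1}\big].$$

This equals $\frac{\sigma^2}{2}\operatorname{tr}[\eta\,\partial H\,\Pi\,\psi_m'(\eta H)]$. We may drop $\Pi$, because $(I-\Pi)\,\partial H\,(I-\Pi)=0$. Since $\operatorname{tr}\psi_m(\eta H)=\operatorname{tr}\psi_m(\eta K)$, the stationary mean gradient is $\nabla\tilde L$.

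For simultaneous updates or separate noise, the second player's noise is independent of the value of $\phi$ that it uses. The contribution of $\mathbb Eu'\xi^\top$ is then absent. For $m=1$, what remains is $\frac{\sigma^2}{2}\operatorname{tr}[\eta\,\partial H\,(2I-\eta H)^{-1}]$, as claimed.

**Step 2: Averaging.** Let $\mathcal C\subset\Omega$ be a compact neighborhood of the curve $\bar\theta$. Stop at the first block boundary at which $\theta_t$ is outside a smaller neighborhood. Up to time $S/\gamma+\ell$, (A.3) gives $1+|w_t|\le(1+|w_0|)e^{C_1(S+1)}$. This provides $M_2$, so Lemma A.1 applies by induction.

The first and second moments of the frozen chain converge geometrically, uniformly on $\mathcal C$. By (A.4) and Step 1, the conditional mean of $\theta_{t+\ell}-\theta_t$ is

$$-\gamma\ell\big(\nabla\tilde L(\theta_t)+O(1/\ell)+O_\ell(\gamma)\big).$$

There are $O(1/(\gamma\ell))$ blocks, and their centered increments are $O(\gamma\ell)$. By Doob's inequality, the maximum of their partial sums is $O(\sqrt{\gamma\ell})$ in $L^2$.

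Gronwall's inequality bounds the distance to $\bar\theta$, up to the stopping time, by $C/\ell$ plus a term tending to zero in probability. Here $C$ does not depend on $\ell$. Taking $\ell$ large shows that the probability of stopping tends to zero, and proves the theorem. $\square$

## C. Proof of Theorem 4.1

We use setting (N), with $\omega=|\Phi|$ and $M_2=M+2$, and condition on the batch order.

**Step 1: The mean gradient near a Newton point.** Freeze $\theta$ at the start of an epoch and put $p=|\Phi(\theta)|$. Along the frozen chain, write $\mathbb Eu_ju_j^\top=\eta\sigma^2\Pi+\Delta_j$. If step $j$ uses batch $B$, then (A.2) gives

$$\Delta_{j+1}=J_B\Delta_jJ_B-\eta^2\sigma^2Z_B^\top\Phi_BZ_B .$$

These matrices are supported on the row space. The epoch contraction therefore gives $\|\Delta_j\|\le C(\kappa^j+p)$ and $|\mathbb Eu_j|\le C\kappa^j$ for some $\kappa<1$.

Let $R_j=Z_Bu_j-\xi_B$ be the residual before the step. Since $J_B\Pi Z_B^\top=Z_B^\top\Phi_B$,

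$$\mathbb Eu_{j+1}R_j^\top=J_B(\eta\sigma^2\Pi+\Delta_j)Z_B^\top-\eta\sigma^2Z_B^\top=-\eta\sigma^2Z_B^\top+O(\kappa^j+p).$$

The component of $g_j$ in the chosen direction is $\langle\Phi_BR_j,\ \partial Z_B(\phi^*+w+u_{j+1})\rangle$. Up to an error $O(p(\kappa^j+p))$, its mean is

$$-\eta\sigma^2\operatorname{tr}(\Phi_B\,\partial Z_B\,Z_B^\top)=\frac{\sigma^2}{4}\,\partial|\Phi_B|^2 .$$

Summing over a block of $n$ epochs gives

$$\sum_{j<\ell}\mathbb Eg_j=\frac{n\sigma^2}{4}\nabla|\Phi|^2+O(p+np^2),$$

with a constant independent of $n$.

**Step 2: Contraction.** Combine (A.4) with Taylor's formula and $\big|\nabla|\Phi|^2\big|\le Cp$. Writing $\mathbb E_t$ for the expectation given the past,

$$\mathbb E_t|\Phi(\theta_{t+\ell})|^2\le p^2-\frac{\gamma n\sigma^2}{4}\big|\nabla|\Phi|^2\big|^2+C\gamma p^2(1+np)+C_n\gamma^2p^2 .$$

By regularity, the subtracted term is at least $c\gamma np^2$. First choose a smaller ball, of radius $\delta$, on which $Cp\le c/4$. Then choose $n\ge4C/c$, and finally $\gamma_0$ small. On that ball, with a new constant $c$,

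$$\mathbb E_t|\Phi(\theta_{t+\ell})|^2\le(1-c\gamma)\,|\Phi(\theta_t)|^2 .$$

**Step 3: The infinite horizon.** Let $\tau$ be the first $j$ such that $|\theta_{j\ell}-\theta^*|>\delta$ or $|w_{j\ell}|>M+1$. For small $\gamma$, Lemma A.1 applies throughout every earlier block. Put $p_j=|\Phi(\theta_{j\ell})|\,1_{j<\tau}$. Step 2 gives $\mathbb Ep_j\le e^{-c\gamma j/2}p_0$, and hence

$$\mathbb E\Big[\gamma\sum_jp_j\Big]\le C|\theta_0-\theta^*|,$$

with $C$ independent of $\gamma$.

We may assume $|\theta_0-\theta^*|\le\delta/2$, since otherwise the claim is vacuous for large $C$. By (A.3), $\tau<\infty$ then forces $\gamma\sum_jp_j$ to exceed a fixed positive constant. Markov's inequality gives $\mathbb P(\tau<\infty)\le C|\theta_0-\theta^*|$.

The sum $\sum_je^{c\gamma j/4}p_j$ also has finite mean. On $\{\tau=\infty\}$, therefore, $\Phi(\theta_t)$ almost surely decays exponentially. By (A.3) so do the increments of $\theta_t$, and $\phi_t$ is bounded. The run locks. $\square$

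## D. Proof of Theorem 5.1

**Lemma D.1.** *With one batch, suppose that the gradient flow $\bar\theta$ of (3) stays in $\{0\prec\eta K\prec2I\}$ and converges to a regular Newton point $\theta^*$. Then the probability of locking tends to one as $(\gamma,\theta_0)\to(0,\bar\theta(0))$, uniformly over bounded $\phi_0$.*

**Proof:** On this set $e=0$, and

$$\partial\tilde L=\frac{\sigma^2}{2}\operatorname{tr}\big[\Phi(I+\Phi)^{-1}\partial\Phi\big]=\frac{\sigma^2}{4}\partial|\Phi|^2+O(|\Phi|^2)$$

near $\theta^*$. By regularity, $|\Phi(\bar\theta)|$ eventually decays exponentially. Its integral $\Lambda$ over all time is therefore finite.

Take $\mathcal C$ to be a compact neighborhood of the whole trajectory and its limit, and fix $S$. By Theorem 3.1, with probability tending to one, the iterates stay in $\mathcal C$ up to time $S/\gamma$ and $\gamma\sum_{t\le S/\gamma}|\Phi(\theta_t)|\le\Lambda+1$.

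Lemma A.1 with $\omega=|\Phi|$ then bounds $|\phi_{\lfloor S/\gamma\rfloor}|$ by a constant $M$ that does not depend on $S$. Apply Theorem 4.1 from that time. The probability of not locking is at most $C|\bar\theta(S)-\theta^*|+o(1)$, with $C$ independent of $S$. Let $S\to\infty$. $\square$

It remains to verify the hypothesis of the lemma for almost every $\theta_0$. On $\{\eta\|ZZ^\top\|<2\}$, define

$$F(Z)=-\eta|Z|^2-\log\det\big(I-\tfrac\eta2ZZ^\top\big).$$

This function is analytic and has compact sublevel sets. Consider the gradient flow of $\frac{\sigma^2}{2}F\circ Z$, which equals $\tilde L$ wherever $K\succ0$.

**Step 1: Every trajectory converges.** Along a trajectory, $Z$ stays in a compact sublevel set and $\int|\dot\theta|^2$ is bounded. So the flow exists for all positive times, and $F$ decreases to a limit $F_\infty$.

The inequality of Łojasiewicz (1963) states that near any point $Z_1$, an analytic function satisfies $|F-F(Z_1)|^\beta\le C|\nabla F|$ for some $\beta\in(0,1)$. Covering the compact level set $\{F=F_\infty\}$ gives $(F-F_\infty)^\beta\le C|\nabla F|$ at all late times.

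By hypothesis, $|\nabla(F\circ Z)|\ge c|\nabla F|$. Unless the trajectory is stationary, it follows that

$$-\frac{d}{dt}(F-F_\infty)^{1-\beta}\ge c|\dot\theta|$$

at late times. The trajectory has finite length, and converges to a point where $\nabla F(Z)=0$.

**Step 2: The other critical points are strict saddles.** We have

$$\nabla F=-2\eta(2I-\eta K)^{-1}(I-\eta K)Z,$$

so at a critical point $\eta K$ is an orthogonal projection. If it has full rank, the point is a regular Newton point.

Otherwise, choose unit vectors $v\in\ker Z^\top$ and $v'\in\ker Z$. Then

$$F(Z+\varepsilon vv'^\top)=F(Z)+\psi_1(\eta\varepsilon^2)=F(Z)-\tfrac12\eta\varepsilon^2+O(\varepsilon^4).$$

Since $DZ$ is onto and $\nabla F=0$, the Hessian of $F\circ Z$ has a negative eigenvalue.

For a $C^1$ self-map with everywhere invertible differential, the initial points that converge to fixed points having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Applying this to the time-one map excludes these limits for almost every $\theta_0$.

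**Step 3: The rank stays full.** Matrices of rank less than $N$ form a finite union of submanifolds of codimension at least $d-N+1\ge2$. The same is true of their preimage under the submersion $Z$. Flowing this preimage backward adds at most one dimension, and so produces a null set. Lemma D.1 therefore applies for almost every $\theta_0$. $\square$

## E. Proof of Theorem 5.2

Since $XX^\top=I$, gradient descent on $W$ is gradient descent on $Z$, and $W_t=W_0+X^\top(Z_t-Z_0)$. The substitution $(Z,\phi)\mapsto(cZ,\phi/c)$ changes the learning rates to $(\eta/c^2,\gamma c^2)$ and preserves $\eta K$. Choosing $c$ independently of $h$ and renaming $h$, we may assume $\eta=\gamma=h$.

**Step 1: Exact identities.** Put $f=Z\phi$, $r=f-y$ and $R=r-\xi$. One round is

$$\phi'=\phi-hZ^\top R,\qquad R'=(I-hK)R,\qquad Z'=Z-hR'\phi'^\top .$$

With $\nu=h|\phi'|^2$, the clean residuals after the first and second moves are

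$$r'=(I-hK)r+hK\xi,\qquad r_+=(1-\nu)r'+\nu\xi .$$

The first move adds multiples of the rows of $Z$ to $\phi$. The second adds multiples of $\phi'$ to those rows. The Gram determinant $\Gamma$ of these $N+1$ vectors is therefore constant. By the Schur complement formula, whenever $K\succ0$,

$$|\phi|^2=f^\top K^{-1}f+\Gamma/\det K, \tag{A.5}$$

and likewise for $\phi'$, with $Z\phi'$ in place of $f$.

Let $Q=Z^\top Z-\phi\phi^\top$. Substituting $\phi=\phi'+hZ^\top R$ and $R-R'=hKR$ gives

$$Q'-Q=h^2\Big[Z^\top KR\,\phi'^\top+\phi'R^\top KZ+Z^\top RR^\top Z+|R'|^2\phi'\phi'^\top\Big]. \tag{A.6}$$

Let $\lambda_N$ denote the $N$-th largest eigenvalue. From $Z^\top Z\succeq Q$ and $K^2=ZQZ^\top+ff^\top$, we obtain

$$\lambda_N(K)\ge\lambda_N(Q),\qquad \|K\|\le\|Q\|+|f|. \tag{A.7}$$

By linear independence and Sylvester's law of inertia, $q=\lambda_N(Q_0)>0$.

**Step 2: Stopping times.** Set

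$$C_0=2|y|^2/q+\Gamma(2/q)^N,\qquad A_0=\|Q_0\|+(N+1)C_0+q .$$

Choose $A$ so large that

$$A>A_0+|y|+M,\qquad\text{where } M=\max\big(|r_0|,\ b\sqrt{2A/q}\big).$$

Note that $M\ge b$. Let $\rho_t=(1+h^2\sigma^2)^t$, and fix $0<\delta\le1/(2A)$. Let $T$ be the first time with $h\rho_T\ge\delta$, so that $T=O(h^{-2}\log(1/h))$. Let $\tau$ be the first time at which

$$\tfrac q2\rho_tI\preceq K_t\preceq A\rho_tI \tag{A.8}$$

fails. All constants below are independent of $h$ and $\delta$.

**Step 3: The residual is small.** Let $t<\tau\wedge T$ and suppose $|r_t|\le M$. Since $hK\preceq I$, convexity in an eigenbasis of $K$ gives

$$|r'|^2\le r^\top(I-hK)r+h\xi^\top K\xi\le(1-hq\rho_t/2)M^2+hA\rho_tb^2\le M^2 .$$

By (A.5), $|\phi|^2$ and $|\phi'|^2$ are at most $C/\rho_t$. So $\nu\le1$ for small $h$, and $|r_+|\le M$. By induction, $|r_t|\le M$ for all $t\le\tau\wedge T$.

Next, $|\phi'|^2-|\phi|^2=-2h\langle f,R\rangle+h^2R^\top KR=O(h)$. Hence

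$$|r_+|^2\le|r'|^2+2h|\phi|^2\langle r',\xi\rangle+Ch^2 .$$

We have $\mathbb E_t\langle r',\xi\rangle=h\sigma^2\operatorname{tr}K$ and $\mathbb E_t|r'|^2=|(I-hK)r|^2+h^2\sigma^2\operatorname{tr}K^2$. Therefore

$$\mathbb E_t|r_{t+1}|^2\le(1-hq\rho_t/2)|r_t|^2+Ch^2\rho_t^2 .$$

Because $\rho_t$ increases, induction gives

$$\mathbb E\big[|r_t|^21_{t<\tau}\big]\le(1-hq/2)^t|r_0|^2+Ch\rho_t\qquad(t\le T).$$

Put $\varepsilon_t=|r_t|+h\rho_t$. Cauchy–Schwarz and summation of the geometric series yield

$$\mathbb E\sum_{t<\tau\wedge T}h^2\varepsilon_t\le C(h+\sqrt\delta). \tag{A.9}$$

**Step 4: The imbalance grows.** For $t<\tau\wedge T$, we have $\|Z\|\le C\rho_t^{1/2}$ and $|\phi|,|\phi'|\le C\rho_t^{-1/2}$. The increment (A.6) is therefore $O(h^2\rho_t)$.

Up to $O(\rho_t\varepsilon_t)$, the four terms in its bracket have conditional means $0$, $0$, $\sigma^2Z^\top Z$ and $N\sigma^2\phi\phi^\top$. Thus

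$$\mathbb E_tQ_{t+1}=(1+h^2\sigma^2)Q_t+(N+1)h^2\sigma^2\phi_t\phi_t^\top+O(h^2\rho_t\varepsilon_t).$$

Divide by $\rho_{t+1}$ and sum. For $t\le\tau\wedge T$,

$$\frac{Q_t}{\rho_t}=Q_0+(N+1)h^2\sigma^2\sum_{j<t}\frac{\phi_j\phi_j^\top}{\rho_{j+1}}+\mathcal E_t .$$

Here $\mathcal E_t$ is a martingale with increments $O(h^2)$, plus a term bounded by $C\sum_{j<t}h^2\varepsilon_j$.

The middle term is positive semidefinite. By (A.5), $|\phi_j|^2\le C_0+C\varepsilon_j$, and $h^2\sigma^2\sum_{j\ge0}\rho_{j+1}^{-1}=1$. So its norm is at most $(N+1)C_0+C\sum_{j<t}h^2\varepsilon_j$.

Now apply (A.9) with the inequalities of Doob and Markov. With probability at least $1-C\big(\sqrt\delta+h\sqrt{\log(1/h)}\big)$,

$$\lambda_N(Q_t)\ge\tfrac34q\rho_t\quad\text{and}\quad\|Q_t\|\le A_0\rho_t\qquad\text{for all }t\le\tau\wedge T.$$

By (A.7) and the choice of $A$, condition (A.8) then holds at $t=\tau\wedge T$. Hence $\tau>T$ on this event.

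**Step 5: Rescaling and locking.** On that event, put $\hat Z=\sqrt h\,Z_T$ and $\hat\phi=\phi_T/\sqrt h$. For small $h$ we have $\delta\le h\rho_T\le2\delta$, so (A.8) and (A.5) give

$$\tfrac{q\delta}{2}I\preceq\hat Z\hat Z^\top\preceq I,\qquad|\hat\phi|^2\le C/\delta .$$

These conditions define a compact set that does not depend on $h$. In the new variables the learning rates are $\eta=1$ and $\gamma=h^2$, and the gradient flow of (3) is

$$\dot Z=\sigma^2(I-K)(2I-K)^{-1}Z .$$

This flow preserves singular vectors. Each eigenvalue $s$ of $K$ obeys $\dot s=2\sigma^2s(1-s)/(2-s)$, so from $(0,1]$ it converges monotonically to one. The flow thus converges to a regular Newton point.

Lemma D.1 applies at every point of the compact set. Since the lemma allows the initial point to vary with $\gamma$, its conclusion is uniform on that set. The Markov property at time $T$ now gives

$$\liminf_{h\to0}\ \mathbb P(\text{the run locks})\ge1-C\sqrt\delta .$$

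Letting $\delta\to0$ completes the proof. $\square$
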